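\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{rem}{Remark}
\newtheorem{teo}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\SE}{\operatorname{SE(3)}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\bL}{\mathbf L}
\newcommand{\bN}{\mathbf N}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Pic}{\operatorname{Pic}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Limits of Elliptic Formulas for Extremal Controls\\ on the Group of Motions of Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the group of motions of Euclidean space we take the distribution spanned by one translation and two transverse rotations, with an arbitrary left-invariant metric. We determine which normal extremal controls can be expressed in elliptic functions and quadratures. All of them can if the metric is the standard one, up to an automorphism and a factor. For every other metric, the initial momenta with this property form a dense set of measure zero, which also has measure zero in each hyperplane. For these metrics and almost every momentum, the least degree of a rational formula in two elliptic functions for the controls with an $\eps$-close initial momentum is $\eps^{-1/2+o(1)}$.
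\end{abstract}

\section{Introduction}\label{sec:1}

This paper is about explicit solvability of a sub-Riemannian (SR) problem on the group $\SE$. A rigid body may slide along one of its axes and turn about the other two, and it has to reach a prescribed position at the least cost. The problem arises in fibre tracking in three-dimensional images and in motion planning~\cite{Duits,MP}.

In the planar analog the geodesics are given by Jacobi functions~\cite{MS}, as they are in many other left-invariant problems~\cite{Sachkov}. On $\SE$, explicit formulas have been obtained when the two turns have equal cost. Geodesics without cusps were found in~\cite{Duits}. Mashtakov and Popov~\cite{MP} then expressed in Jacobi functions all extremal controls for which the momentum $u_6$ vanishes, and in~\cite{MP2} they studied small $u_6$. See also~\cite{BJT} for the related bicycle paths. For a body without axial symmetry the two turns have different costs. We ask how far formulas like those of~\cite{MP} extend to such bodies.

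Let $\cA_1,\cA_2,\cA_3$ be the left-invariant vector fields of translations along the axes of the body, and let $\cA_4,\cA_5,\cA_6$ be those of rotations about these axes. We keep the distribution $\Delta=\operatorname{span}(\cA_3,\cA_4,\cA_5)$ of~\cite{MP}, but allow any left-invariant inner product $\cG$ on it:
$$\dot\gamma=v_3\cA_3+v_4\cA_4+v_5\cA_5,\qquad \gamma(0)=e,\quad \gamma(t_1)=q,\qquad \int_0^{t_1}\sqrt{\cG(\dot\gamma,\dot\gamma)}\,dt\to\min .$$
Only normal extremals are considered. Their Hamiltonian $H$ is a positive definite quadratic form in $u_3,u_4,u_5$, where $u_i$ is the momentum of $\cA_i$.

We use three kinds of automorphisms of $\SE$ that preserve $\Delta$. Conjugation by a translation orthogonal to the third axis adds arbitrary multiples of $u_3$ to $u_4$ and $u_5$. Conjugation by a rotation about this axis rotates $(u_4,u_5)$. A dilation of $\R^3$ rescales $u_3$. Completing the square and diagonalizing, we can therefore assume that
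\begin{equation}\label{eq:H}
H=\tfrac12\left(ab\,u_3^2+a\,u_4^2+b\,u_5^2\right),\qquad a,b>0 .
\end{equation}
The metric of~\cite{MP}, which we call standard, has $a=b=1$. Any metric with $a=b$ differs from it by a dilation and a factor. Since $(v_3,v_4,v_5)=(ab\,u_3,a\,u_4,b\,u_5)$, we refer to $u_3,u_4,u_5$ as the extremal controls. The vertical part of the Hamiltonian system is
\begin{equation}\label{eq:sys}
\begin{array}{lll}
\dot u_1=-b\,u_3u_5, & \dot u_2=a\,u_3u_4, & \dot u_3=b\,u_1u_5-a\,u_2u_4,\\[2pt]
\dot u_4=ab\,u_2u_3-b\,u_5u_6,\ & \dot u_5=a\,u_4u_6-ab\,u_1u_3,\ & \dot u_6=(b-a)\,u_4u_5 .
\end{array}
\end{equation}
We write $\lambda=u(0)\in\R^6$ for the initial momentum.

To say what counts as a formula, consider towers $\C=K_0\subset K_1\subset\dots\subset K_m$ of differential fields of meromorphic functions of $t$ in a disc centred on the real axis.
\begin{itemize}
\item A function is of \emph{class $\cE$} if it lies in a tower in which each step adjoins an algebraic element, an integral or an exponential of an element, or a Weierstrass function $\wp(t+t_0)$ with its derivative. These are the expressions in elliptic functions and quadratures.
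\item A function is of \emph{class $\cF$} if it lies in a tower in which each step either has transcendence degree at most one, or adjoins a fundamental system of solutions of a homogeneous linear differential equation over the preceding field.
\end{itemize}
The class $\cF$ contains $\cE$. It also allows solving any first order algebraic differential equation, and substituting functions already obtained into elliptic, Bessel or hypergeometric functions. We prove the positive results for $\cE$ and the negative ones for $\cF$.

The size of a formula is measured by the \emph{degree} $\deg\lambda$. This is the least $n$ such that
\begin{equation}\label{eq:formula}
u_k(t)=\frac{R_k}{R_0}\bigl(\wp_1(t+t_1),\dot\wp_1(t+t_1),\wp_2(t+t_2),\dot\wp_2(t+t_2)\bigr),\qquad k=3,4,5,
\end{equation}
where $R_0,R_3,R_4,R_5$ are complex polynomials of degree at most $n$ and the denominator is a nonzero function of $t$. The two lattices, the phases $t_1,t_2$ and the coefficients may depend on $\lambda$ in any way. If there is no such formula, then $\deg\lambda=\infty$.

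We show that the standard metric is the only one on $\Delta$, up to automorphisms and factors, for which explicit formulas exist on a hyperplane of initial momenta, as they do in~\cite{MP}. In Section~\ref{sec:2} we represent the solutions for $a\ne b$ by a linear motion on an algebraic group. Sections~\ref{sec:3} and~\ref{sec:4} characterize the momenta whose controls are of class $\cE$, and show that the other controls are not even of class $\cF$. In Section~\ref{sec:5} we prove that for $a\neq b$ the former momenta are dense, but have measure zero in $\R^6$ and in each hyperplane. In Section~\ref{sec:6} we find the sharp exponent for the degree needed to come within $\eps$ of a typical momentum. The theorems are stated in Section~\ref{sec:7}.

\begin{rem}
System~\eqref{eq:sys} is Kirchhoff's case~\cite{Kirchhoff} of the motion of a body in a fluid if $a=b$, and a Clebsch case~\cite{Clebsch} with degenerate energy if $a\ne b$. A similar SR limit of the Manakov top appears in~\cite{BAB}. K\"otter~\cite{Kotter} solved the Clebsch case in theta functions of two variables. Its elliptic Lax pair is due to Bobenko, see~\cite{Bobenko,BBEIM}, and the Prym variety was identified, for the equivalent Manakov top, by Haine~\cite{Haine}. Thus Section~\ref{sec:2} and case~I of Section~\ref{sec:3} are known in substance. So is the principle that reducible Abelian integrals give elliptic solutions~\cite{BBEIM}. We include this material because it is needed for every initial momentum.

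Section~\ref{sec:4} follows the approach of Kolchin, Nishioka and Umemura~\cite{Kolchin,Nishioka,Umemura} and uses an argument of Ax~\cite{Ax}. Equations~\eqref{eq:humbert} are Humbert's singular relations, and density of nonsimple Jacobians in complex families was studied in~\cite{CP}. What we add is the exact criterion for the SR problem, the examples, the statements on the set of real momenta, and the sharp bound for the degree.
\end{rem}

\section{Expression for the momenta via a linear motion}\label{sec:2}

Let $a\ne b$. Put $w_1^2=a-s$, $w_2^2=b-s$, $w_3^2=-s$ and $y=w_1w_2w_3$. Then $(s,y)$ runs over the elliptic curve
$$E:\quad y^2=-s(s-a)(s-b).$$
Let $o=(0,0)\in E$, let $\infty$ be the point at infinity, and let $\theta=ds/y$. Consider the vectors
\begin{align*}
L&=(w_1u_4+w_2w_3u_1,\ \ w_2u_5+w_1w_3u_2,\ \ w_3u_6+w_1w_2u_3),\\
N&=w_3^{-1}\,(a\,w_2u_4,\ \ b\,w_1u_5,\ \ ab\,u_3).
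\end{align*}
Substitution shows that~\eqref{eq:sys} is equivalent to $\dot L=L\times N$. Hence the function
$$F=L_1^2+L_2^2+L_3^2=Ps^2-Qs+2H+2Wy$$
on $E$ does not depend on $t$. Here
\begin{gather*}
P=u_1^2+u_2^2+u_3^2,\qquad W=u_1u_4+u_2u_5+u_3u_6,\\
Q=b\,u_1^2+a\,u_2^2+(a+b)u_3^2+u_4^2+u_5^2+u_6^2 .
\end{gather*}
We denote the map of first integrals by $\Phi=(P,Q,H,W)$.

Let $\Gamma$ be the curve $\mu^2=F$ in the total space of $\cO(2\infty)$, and let $\pi:\Gamma\to E$ be the projection. We call $\lambda$ \emph{regular} if $F$ has four simple zeros in $E\setminus\{\infty\}$, and \emph{singular} otherwise. For real $\lambda$ the equality $P=0$ implies $W=0$, so $\lambda$ is regular exactly when $\Gamma$ is smooth. Then $\Gamma$ has genus three, and its holomorphic differentials that are odd in $\mu$ are
\begin{equation}\label{eq:odd}
(\alpha+\beta s)\,\theta/\mu,\qquad \alpha,\beta\in\C .
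\end{equation}
Their periods over the odd cycles define an abelian surface $A$, the Prym variety. It is the kernel of the norm map $\Pic^0\Gamma\to\Pic^0E$, see~\cite{BL}. We call a regular $\lambda$ \emph{reducible} if $A$ contains an elliptic curve. Equivalently, the periods of some nonzero differential~\eqref{eq:odd} form a lattice in $\C$, that is, its integral reduces to an elliptic one.

\textbf{I. The vector bundle.} The even sign changes of $(w_1,w_2,w_3)$ act freely on the complete curve of the $w_j$, with quotient $E$. Let $\sigma_j$ be the Pauli matrices, and put
$$\bL=\sum L_j\sigma_j,\qquad \bN=\frac1{2i}\sum N_j\sigma_j .$$
Then $\dot\bL=[\bL,\bN]$ and $\bL^2=F$. The sign changes conjugate $\bL$ and $\bN$ by the $\sigma_j$. This projective action defines a $\mathbb P^1$-bundle on $E$, which we write as $\mathbb P(V)$. The matrices $\bL,\bN$ are meromorphic sections of the bundle $\End_0V$ of traceless endomorphisms.

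The bundle $\End_0V$ is the sum of the three nontrivial line bundles of order two. This has two consequences. First, the injective map $u\mapsto\bL$ identifies $\C^6$ with the six-dimensional space $H^0(\End_0V\otimes\cO(2\infty))$. Second, all endomorphisms of $V$ are scalar. By Atiyah's classification~\cite{Atiyah}, such a bundle is stable, and it is the only stable bundle of rank two with its determinant.

\textbf{II. The linear motion.} We use the standard argument, see~\cite{Griffiths}. Let $\varphi=w_1w_2/(2iw_3)=-y/(2is)$. The section $\bN$ is holomorphic on $E\setminus\{o\}$. The section $\bN-\varphi\bL$ is polynomial in the $w_j$, so it is holomorphic on $E\setminus\{\infty\}$. On these two sets solve
$$\dot g_1=-\bN g_1,\qquad \dot g_2=-(\bN-\varphi\bL)g_2,\qquad g_1(0)=g_2(0)=1 .$$
Differentiation gives $\bL(t)=g_j\bL(0)g_j^{-1}$ and $g_1^{-1}g_2=\exp(t\varphi\bL(0))$. Letting $\mu$ act as $\bL(t)$ turns $V$ into a sheaf $\cL_t$ on $\Gamma$. The two identities say that
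$$\cL_t\cong\cL_0\otimes\xi_t,$$
where $\xi_t$ is the one-parameter subgroup of $\Pic^0\Gamma$ with transition function $\exp(t\varphi\mu)$.

Let $G\subset\Pic^0\Gamma$ be a connected algebraic subgroup that contains all $\xi_t$ and satisfies $\det\pi_*(\cL_0\otimes\xi)\cong\det V$ for $\xi\in G$. One example is the Zariski closure of $\{\xi_t\}$. Stability is an open condition, so the set $G^\circ$ of those $\xi\in G$ for which $\pi_*(\cL_0\otimes\xi)\cong V$ is Zariski open. This isomorphism is unique up to a scalar. Hence multiplication by $\mu$ gives a well-defined point of $H^0(\End_0V\otimes\cO(2\infty))$. We obtain a morphism
\begin{equation}\label{eq:U}
U:G^\circ\to\C^6,\qquad u(t)=U(\xi_t).
\end{equation}

\textbf{III. Regular momenta.} For smooth $\Gamma$, direct image is a bijection between line bundles on $\Gamma$ and isomorphism classes of pairs consisting of a rank two bundle on $E$ and a traceless $\cO(2\infty)$-valued endomorphism with square $F$ \cite[Prop.~3.6]{BNR}. The determinant of the direct image is the norm twisted by $\cO(-2\infty)$. So we may take $G=A$. Then $U$ is a bijection of $A^\circ$ onto the complex level set
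$$X=\{u\in\C^6:\ \Phi(u)=\Phi(\lambda)\}.$$
In particular, $X$ is an irreducible surface birational to $A$. Regular momenta exist (see the example in Section~\ref{sec:4}), so $\Phi$ has rank four at a generic point.

Write $\xi_t=t\nu$. The value of the tangent vector $\nu$ on a differential~\eqref{eq:odd} is a nonzero constant times
$$\operatorname{Res}_o\,\varphi\,(\alpha+\beta s)\,\theta=i\alpha .$$
Thus $\nu\ne0$, and the line $\C\nu$ is the annihilator of $\omega_0=s\theta/\mu$.

Finally, \emph{no coordinate $u_k$ is constant on $X$}. Indeed, $X$ is invariant under the sign change of each pair $(u_j,u_{j+3})$, so a constant coordinate is zero. By~\eqref{eq:sys} and irreducibility, one of $u_3,u_4,u_5$ then vanishes on $X$. This makes, respectively, $(u_1,u_2)$, $(u_2,u_6)$ or $(u_1,u_6)$ constant, hence zero. The three remaining coordinates are confined to a curve, by $H,Q$ in the first case and by $H,P$ in the other two. This contradicts $\dim X=2$.

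\section{Expression for the controls in elliptic functions}\label{sec:3}

We show that the controls are of class $\cE$ in three cases.

\textbf{I. $a=b$.} We may take $a=b=1$. Then $u_6$ is constant, and Lagrange's identity gives
$$\dot u_3^2=(P-u_3^2)(2H-u_3^2)-(W-u_6u_3)^2 .$$
So $u_3$ is elliptic or elementary. The function $z=u_4+iu_5$ is zero or satisfies
$$\frac{\dot z}{z}=iu_6-u_3\,\frac{\dot u_3+i(W-u_6u_3)}{2H-u_3^2},$$
so it is found by a quadrature. This holds for every value of $u_6$.

\textbf{II. $a\ne b$ and $\lambda$ is singular.} If $H=0$, the controls vanish. Otherwise $F\ne0$, and the normalization of $\Gamma$ is either two copies of $E$ or a cover of $E$ of genus at most two. In both cases its Jacobian is isogenous to a product of elliptic curves.

Let $G$ be the Zariski closure of $\{\xi_t\}$. It is an extension of an abelian variety $G'$ by a product $T$ of additive and multiplicative groups, and $G'$ is again isogenous to a product of elliptic curves. Rational functions on $G'$, restricted to the motion, are algebraic over Weierstrass functions of $t$.

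The bundle $G\to G'$ has a rational section. Hence $\C(G)$ is generated over $\C(G')$ by coordinates $f$ on the factors of $T$. The motion commutes with translations by $T$, so $\dot f\in\C(G')$ for an additive factor and $\dot f/f\in\C(G')$ for a multiplicative one. By~\eqref{eq:U}, all $u_k$ are of class $\cE$.

\textbf{III. $a\ne b$ and $\lambda$ is regular and reducible.} By Poincar\'e's reducibility theorem, $A$ contains two distinct elliptic subgroups $B_1,B_2$. Let $D$ be the least effective divisor on $A$ that bounds the poles of all components of $U$. We claim that, for any such pair,
\begin{equation}\label{eq:upper}
\deg\lambda\le 2\,D\cdot(B_1+B_2).
\end{equation}

Pull $U$ and $D$ back by the addition map $B_1\times B_2\to A$. The motion lifts to a straight line through the origin. Let $\wp_j$ be a Weierstrass function on $B_j$ with its pole at a generic point. The direct image of the pulled-back divisor under $(\wp_1,\wp_2)$ has an equation $R_0(\wp_1,\wp_2)=0$ of degree $2D\cdot B_j$ in $\wp_j$. The origin is not on the divisor, so for a generic choice of the poles $R_0$ does not vanish there.

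The products $R_0u_k$ have poles only where $\wp_1$ or $\wp_2$ has a pole, of orders at most $4D\cdot B_1$ and $4D\cdot B_2$. They are therefore polynomials of degree at most $2D\cdot(B_1+B_2)$ in the $\wp_j$ and their derivatives. Along the line, each $\wp_j$ is either constant or a multiple of a Weierstrass function of $t+t_j$. This proves~\eqref{eq:upper}.

\textbf{Example.} For all $a\ne b$, cases II and III cover the whole quadric
\begin{equation}\label{eq:quadric}
ab\,(u_1^2+u_2^2)=a\,u_4^2+b\,u_5^2 .
\end{equation}
On it $2H=abP$. The function $\eta=y/s$ has degree two on $E$ and satisfies $\eta^2=a+b-s-ab/s$. Hence $F=sf(\eta)$, where $f(\eta)=P(a+b-\eta^2)-Q+2W\eta$. The function $\zeta=\mu(s+\sqrt{ab})/s$ on $\Gamma$ satisfies
$$\zeta^2=f(\eta)\left((\sqrt a+\sqrt b)^2-\eta^2\right).$$
The numbers $\pm(\sqrt a+\sqrt b)$ are branch values of $\eta$. So if $\lambda$ is regular, the four roots of the right-hand side are distinct. Then $d\eta/\zeta$ is an odd holomorphic differential whose periods form a lattice, and $\lambda$ is reducible.

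\section{Absence of an expression in the remaining case}\label{sec:4}

Let $a\ne b$, and let $\lambda$ be regular and not reducible. We prove that none of $u_1,\dots,u_6$ is of class~$\cF$.

The surface $A$ is simple, so the line $t\nu$ is Zariski dense in it. Moreover,
\begin{equation}\label{eq:star}
\text{no nonzero invariant 1-form on $A$ vanishes on an algebraic curve,}
\end{equation}
since such a curve would be a translate of an elliptic subgroup. A simple abelian variety stays simple over any algebraically closed extension of $\C$, so~\eqref{eq:star} holds over such fields too. Let $\omega_1,\omega_2$ be a basis of the invariant 1-forms.

\textbf{I. One coordinate determines the motion.} Let $f$ be a nonconstant rational function on $A$, and let $\dot f$ be its derivative along $\nu$. By density, $\dot f\ne0$. Suppose that $f$ and $\dot f$ are algebraically dependent. Then the form $df/\dot f$ is closed and takes the value $1$ on $\nu$, so it is invariant under the motion. Its coefficients in the basis $\omega_1,\omega_2$ are rational first integrals, hence constants. But it vanishes on the level curves of $f$, contrary to~\eqref{eq:star}. Thus $\C(A)$ is algebraic over $\C(f,\dot f)$.

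\textbf{II. Descent along a tower.} For a differential field $K\supset\C$ and a point $\xi\in A(K)$, put
$$\partial\xi=(\omega_1(\dot\xi),\omega_2(\dot\xi))\in K^2 .$$
Call $\xi$ a \emph{line} if $\partial\xi\in\C^2\setminus\{0\}$. The map $\partial$ is additive and commutes with the Galois action. Hence, if there is a line over the algebraic closure of $K$, the sum of its conjugates is a line over $K$.

Suppose that some $u_k$ lies in the last field $K_m$ of a tower of class $\cF$. This coordinate is a nonconstant function on $A$. By step~I, the line $t\nu$ is algebraic over $K_m$, so there is a line over $K_m$. There is none over $K_0=\C$. Take the least $j$ for which there is a line $\xi$ over $K_j$, and put $K=K_{j-1}$. Then $\xi$ is not algebraic over $K$. We consider the two types of the step $K\subset K_j$.

Let the step adjoin the solutions of a linear equation. Then $K_j$ is a Picard--Vessiot extension, and so it is the function field of a torsor under a linear algebraic group over $K$ \cite[Ch.~1]{PS}. Over $\overline K$ the components of this torsor are rational varieties. Every rational map from a rational variety to an abelian variety is constant. Hence $\xi$ is algebraic over $K$, a contradiction.

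Let the step have transcendence degree at most one. Then $\xi$ is a generic point of a curve in $A$ defined over $K$, and the space of differentials $\Omega_{K_j/K}$ has dimension one. The Lie derivative $f\,dg\mapsto\dot f\,dg+f\,d\dot g$ acts on this space. It annihilates $\xi^*\omega_1$ and $\xi^*\omega_2$, because these forms are closed and $\partial\xi$ is constant. They are not both zero, so we may assume that $\xi^*\omega_1\ne0$ and $\xi^*\omega_2=g\,\xi^*\omega_1$. Differentiation gives $\dot g=0$, that is, $g\in\C$. Thus $\omega_2-g\omega_1$ vanishes on the curve, contrary to~\eqref{eq:star}. The proof is complete.

\textbf{Example.} The case of this section occurs for
\begin{equation}\label{eq:example}
a=1,\qquad b=2,\qquad \lambda=(0,0,1,1,2,0).
\end{equation}
Note that $u_6(0)=0$, as in~\cite{MP}. Here $F=s^2-8s+11$, so $\lambda$ is regular. The substitution $x=s-1$, $\eta=iy\mu$ maps $\Gamma$ onto the curve of genus two
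$$\eta^2=g(x),\qquad g(x)=(x^3-x)(x^2-6x+4).$$
Its holomorphic differentials pull back to~\eqref{eq:odd}, so its Jacobian is isogenous to $A$. The curve has good reduction modulo $7$, and
$$g^3\equiv(x^9-3x^7+3x^5-x^3)(x^6+3x^5+x^4+4x^3+4x^2+6x+1)\pmod 7 .$$
If $c_k$ is the coefficient of $x^k$ in $g^3$, then the Cartier--Manin matrix is
$$C=\begin{pmatrix}c_6&c_5\\c_{13}&c_{12}\end{pmatrix}\equiv\begin{pmatrix}0&-1\\-2&2\end{pmatrix}\pmod7 .$$
By Manin's congruence~\cite{Manin}, the Frobenius polynomial $T^4+\alpha T^3+\beta T^2+7\alpha T+49$ is congruent modulo $7$ to $T^2\det(T-C)\equiv T^2(T^2-2T+5)$. The factor $T^2-2T+5$ is irreducible modulo $7$. Hence the reduced Jacobian is ordinary and simple over $\mathbb F_7$.

By~\cite[Thm.~6]{HZ}, a simple ordinary abelian surface over $\mathbb F_7$ is absolutely simple unless $\alpha^2$ equals one of $0$, $\beta+7$, $2\beta$, $3\beta-21$. Modulo $7$ these numbers are $0,5,3,1$, while $\alpha^2\equiv4$. A splitting of the Jacobian over $\C$ would be defined over $\overline{\mathbb Q}$ and would pass to the reduction. Therefore $A$ is simple.

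\section{The set of reducible momenta}\label{sec:5}

Let $a\ne b$. Take a small closed ball $\mathcal B\subset\R^4$ of values $c=(P,Q,H,W)$ on which $\Gamma$ is smooth and $PHW\ne0$. The interiors of countably many such balls cover the complement of an algebraic hypersurface.

Complex conjugation acts on the odd part of $H_1(\Gamma,\mathbb Q)$ and reverses the intersection form. Its two eigenspaces are therefore dual Lagrangian planes. The differentials $\theta/\mu$ and $s\theta/\mu$ have real periods on one plane and imaginary periods on the other. Choose dual bases of these planes and divide them by a suitable common integer. Riemann's relations give
$$A=\C^2/\Lambda,\qquad r(\Z^2+iY\Z^2)\subset\Lambda\subset\Z^2+iY\Z^2 .$$
Here $r$ is a positive integer, fixed on $\mathcal B$, and $Y=Y(c)$ is a real symmetric positive definite matrix, analytic in $c$.

\textbf{I. The map $c\mapsto Y$ is a submersion.} For a function $f$ on $E$ write $f'=df/\theta$. Let $z_1,\dots,z_4$ be the zeros of $F$. Suppose that a variation $\delta F\in\operatorname{span}(1,s,s^2,y)$ gives $\delta Y=0$. Then the span of~\eqref{eq:odd} in cohomology is stationary to first order.

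Let $\chi,\psi\in\{1,s\}$. The variation of $\chi\theta/\mu$ is the differential of the second kind $-\chi\,\delta F\,\theta/(2\mu^3)$. By stationarity, its cup product with $\psi\theta/\mu$ is zero. We compute this product by residues at the points $z_k$, where $\mu$ is a local coordinate and $\theta=2\mu\,d\mu/F'$. This gives
$$\sum_{k=1}^4 s(z_k)^j\,\frac{\delta F(z_k)}{F'(z_k)^2}=0,\qquad j=0,1,2 .$$
On the other hand, the residue theorem for $f\theta/F$ gives
\begin{equation}\label{eq:res}
\sum_{k=1}^4\frac{f(z_k)}{F'(z_k)}=0\qquad\text{for all } f\in\operatorname{span}(1,s,s^2,y).
\end{equation}
Since $W\ne0$, a zero of $F$ is determined by its coordinate $s$, so the four numbers $s(z_k)$ are distinct. The matrix $(s(z_k)^j)$ thus has a one-dimensional kernel, and $\delta F(z_k)=\kappa F'(z_k)$ for some $\kappa$. Taking $f=\delta F$ in~\eqref{eq:res}, we get $4\kappa=0$. So $\delta F$ vanishes at all $z_k$ and is a multiple of $F$. Hence $dY$ has rank three.

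\textbf{II. Measure zero.} Let $B\subset A$ be an elliptic subgroup, and let $k_j+iYl_j$, $j=1,2$, be a basis of its lattice, with $k_j,l_j\in\Z^2$. Its Pl\"ucker coordinates are the integers $\alpha=\det(k_1,k_2)$, $\beta=\det(l_1,l_2)$ and the entries of the matrix $S=k_1l_2^T-k_2l_1^T$. They are not all zero, and $\det S=\alpha\beta$. The two basis vectors are dependent over $\C$. The real and imaginary parts of this condition are
\begin{equation}\label{eq:humbert}
\alpha=\beta\det Y,\qquad (S_{11}-S_{22})Y_{12}+S_{12}Y_{22}-S_{21}Y_{11}=0 .
\end{equation}
There are two possibilities:
\begin{itemize}
\item[(a)] $\beta\ne0$, and $\det Y=\alpha/\beta$;
\item[(b)] $\alpha=\beta=0$, the matrix $S$ has rank one, and the second equation defines a plane in the space of symmetric matrices.
\end{itemize}
By step~I, the reducible values $c\in\mathcal B$ lie on countably many hypersurfaces. So the values of $\Phi$ at singular or reducible momenta form a null set in $\R^4$. The polynomial map $\Phi$ has generic rank four, hence these momenta form a null set in $\R^6$.

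\textbf{III. Density.} Suppose that $Y_{12}/Y_{11}=p/q$ with integers $p,q$. Then each of the pairs
\begin{equation}\label{eq:pairs}
r\binom qp,\ \ irY\binom10\qquad\text{and}\qquad r\binom01,\ \ irY\binom{-p}{q}
\end{equation}
consists of two vectors of $\Lambda$ that are independent over $\R$ and lie on one complex line. So $A$ contains elliptic curves. By step~I, the function $\lambda\mapsto Y_{12}/Y_{11}$ is defined and is a submersion near every point of an open dense set. It takes rational values arbitrarily close to each such point. Hence the reducible momenta are dense.

\textbf{IV. Hyperplanes.} Let $\Pi=\{\ell=\mathrm{const}\}\subset\R^6$, where $\ell$ is a nonzero linear form. We show that $\Phi|_\Pi$ has generic rank four. By step~II, the singular and reducible momenta then form a null set in $\Pi$.

Suppose that the rank is smaller everywhere. If $d\Phi$ has rank four at generic points of $\Pi$, then its kernel is tangent to $\Pi$ there. Otherwise $\Pi$ is a component of the critical set of $\Phi$, which is invariant under~\eqref{eq:sys}. In both cases $\dot\ell$ vanishes on $\Pi$. Since $\dot\ell$ is homogeneous, $\dot\ell=\ell m$ for a linear form $m$, possibly zero.

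Write $\ell=\sum\ell_j$ and $m=\sum m_j$, where $\ell_j,m_j$ depend on the pair $(u_j,u_{j+3})$. By~\eqref{eq:sys}, $\dot\ell_j$ is bilinear in the other two pairs. Comparing terms, we get
$$\ell_jm_j=0,\qquad \dot\ell_j=\ell_km_l+\ell_lm_k,\qquad\{j,k,l\}=\{1,2,3\}.$$
By the first equality at most one term of the sum is nonzero, so the bilinear form $\dot\ell_j$ has rank at most one. Inspection of~\eqref{eq:sys} shows that $\ell_1,\ell_2,\ell_3$ must then be multiples of $u_1,u_2,u_6$, respectively. Since $a\ne b$, it follows that $\dot\ell$ is a nonzero combination of $u_3u_5$, $u_3u_4$, $u_4u_5$. It is not divisible by $\ell$, a contradiction.

\section{Bounds for the degree of an expression}\label{sec:6}

Let $a\ne b$. By density, the quantity
\begin{equation}\label{eq:d}
d(\lambda,\eps)=\min\{\deg\lambda':\ \lambda'\in\R^6,\ |\lambda'-\lambda|\le\eps\}
\end{equation}
is finite for every $\eps>0$. We find its rate of growth as $\eps\to0$.

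The construction of $U$ is algebraic in $c$. So, outside a proper algebraic set of values $c$, the cohomology class of the polar divisor $D$ is locally constant. We take the ball $\mathcal B$ outside this set. Constants below may depend on $\mathcal B$.

The divisor $D$ is ample, since $U$ is birational onto a surface. Therefore, for elliptic curves $B\subset A$, the number $D\cdot B$ is comparable with the Euclidean area of $B$, uniformly on $\mathcal B$. If $B$ meets $A^\circ$, the degree of the curve $U(B)\subset\C^6$ differs from $D\cdot B$ by at most the length of the base scheme of $(1,u_1,\dots,u_6)$. This length is at most $D\cdot D$. Consequently,
\begin{equation}\label{eq:area}
\area B=O(\deg U(B)).
\end{equation}

\textbf{I. The four periods of $\omega_0=s\theta/\mu$ are local coordinates on $\mathcal B$.} Two of them are real and two are imaginary. Suppose that a variation $\delta F$ changes none of them. Then $s\,\delta F\,\theta/\mu^3$ is exact. Its odd primitive has at most simple poles at the $z_k$ and no other poles, so it equals $(\alpha+\beta s)/\mu$ for some $\alpha,\beta\in\C$. Since $s'=y$, we get
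$$s\,\delta F=\beta yF-\tfrac12(\alpha+\beta s)F' .$$
At the point $o$ the function $s$ has a double zero and $y$ has a simple zero. Also $F'(o)=-abW\ne0$ and $F(o)=2H\ne0$. The terms of orders zero and one give $\alpha=0$ and $\beta=0$. Thus $\delta F=0$.

\textbf{II. Consequences of a formula of degree $n$.} Let $\Phi(\lambda)\in\mathcal B$ and $\deg\lambda\le n$. For $x=(u_4,u_5,u_3)$, system~\eqref{eq:sys} gives
$$2H\,(u_1,u_2,u_6)=x\times\dot x+W\,(a\,u_4,\ b\,u_5,\ ab\,u_3).$$
So all six momenta have the form~\eqref{eq:formula}, with a common denominator and polynomials $R_0,\dots,R_6$ of degree $O(n)$. These polynomials define a rational map $\rho$ from the product $E_1\times E_2$ of two elliptic curves to $\C^6$.

Suppose that $\rho$ maps an elliptic curve nonconstantly into $X$. Since $U:A^\circ\to X$ is bijective, the image is birational to a curve in $A$. That curve is dominated by an elliptic curve, so it is a translate of an elliptic subgroup. We apply this in two cases.

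First, let $\rho$ map all of $E_1\times E_2$ into $X$. The solution is not constant, so $\rho$ is nonconstant on a generic fibre of one of the two projections. The image of this fibre has degree $O(n)$. By~\eqref{eq:area}, $A$ contains an elliptic subgroup of area $O(n)$. Its Pl\"ucker coordinates are then $O(n)$. In possibility~(a) of Section~\ref{sec:5} there are $O(n^2)$ values of $\det Y$. In possibility~(b) there are $O(n^{2+\delta})$ matrices $S$ for any fixed $\delta>0$, by the divisor bound applied to $S_{11}S_{22}=S_{12}S_{21}$.

Second, let one of the four quadratic equations of $X$ pull back to a nonzero function on $E_1\times E_2$. After multiplication by $R_0^2$ it is a polynomial of degree $O(n)$ that vanishes on the Zariski closure $Z$ of the line $(t+t_1,t+t_2)$. Hence $Z$ is an elliptic curve whose intersection number with each fibre is $O(n)$. The curve $\rho(Z)$, which is the closure of the trajectory, thus has degree $O(n^2)$. By~\eqref{eq:area}, the line $\C\nu$ covers an elliptic subgroup of $A$ of area $O(n^2)$.

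By Minkowski's theorem, the lattice of this subgroup contains a nonzero vector $k+iYl$ with $|k|,|l|=O(n)$. The period of $\omega_0$ over this vector is zero, since $\omega_0$ annihilates $\nu$. Its real and imaginary parts vanish separately. So either the two real periods or the two imaginary periods of $\omega_0$ satisfy one of $O(n^2)$ nontrivial linear equations.

In all cases, $\Phi(\lambda)$ lies on one of $O(n^{2+\delta})$ hypersurfaces. Each of them is the preimage of a hyperplane under one of three fixed submersions: $Y$, $\det Y$, or the periods of $\omega_0$.

\textbf{III. The lower bound.} Let $\Sigma_n\subset\mathcal B$ be the set of values of $\Phi$ at momenta of degree at most $n$. By step~II, the $\eps$-neighbourhood of $\Sigma_n$ in $\mathcal B$ has volume $O(n^{2+\delta}\eps)$. For $n=2^j$ and $\eps=n^{-2-2\delta}$ these volumes are summable. By the Borel--Cantelli lemma, almost every $c\in\mathcal B$ satisfies
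$$\operatorname{dist}(c,\Sigma_n)\ge(2n)^{-2-2\delta}\qquad\text{for all large }n .$$
The map $\Phi$ is locally Lipschitz, preimages of null sets under it are null, and $\delta$ is arbitrary. Hence $d(\lambda,\eps)\ge\eps^{-1/2+o(1)}$ for almost every $\lambda$.

\textbf{IV. The upper bound.} At almost every $\lambda$, the function $\tau=Y_{12}/Y_{11}$ is a submersion and its value is irrational. Moreover, for almost every $\lambda$ the denominators of the continued fraction of $\tau(\lambda)$ satisfy $q_{j+1}=q_j^{1+o(1)}$, since this holds for almost every real number.

Fix such a $\lambda$ and a sufficiently large constant $C_0$. Take the first convergent $p/q$ with $q\ge C_0\eps^{-1/2}$. Then $q=\eps^{-1/2+o(1)}$ and $|\tau(\lambda)-p/q|\le\eps/C_0^2$. So there is $\lambda'$ with $|\lambda'-\lambda|\le\eps$ and $\tau(\lambda')=p/q$. For $\lambda'$, the pairs~\eqref{eq:pairs} define two distinct elliptic subgroups of area $O(q)$. By~\eqref{eq:upper}, $\deg\lambda'=O(q)$. Hence $d(\lambda,\eps)\le\eps^{-1/2+o(1)}$.

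\section{Conclusion}\label{sec:7}

Sections~\ref{sec:1}--\ref{sec:4} give the following criterion.

\begin{teo}
Let $\cG$ be a left-invariant metric on the distribution $\Delta=\operatorname{span}(\cA_3,\cA_4,\cA_5)$ on $\SE$. An automorphism brings its Hamiltonian to the form~\eqref{eq:H}. Consider the normal extremal with initial momentum $\lambda\in\R^6$.
\begin{enumerate}
\item If $a=b$, or if $a\ne b$ and $\lambda$ is singular, then the controls are of class $\cE$.
\item If $a\ne b$ and $\lambda$ is regular and reducible, then the controls have the form~\eqref{eq:formula}. This holds for all regular $\lambda$ on the quadric~\eqref{eq:quadric}.
\item If $a\ne b$ and $\lambda$ is regular and not reducible, then none of $u_1,\dots,u_6$ is of class $\cF$. This holds for the data~\eqref{eq:example}.
\end{enumerate}
\end{teo}

In particular, for $a\ne b$ and regular $\lambda$, any expression of class $\cF$ for the controls can be replaced by a rational formula in two elliptic functions. Sections~\ref{sec:5} and~\ref{sec:6} show how rare and how large such formulas are.

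\begin{teo}
In the same setting, let $a\ne b$.
\begin{enumerate}
\item The momenta whose controls are of class $\cE$ (equivalently, of class $\cF$) form a dense set of measure zero in $\R^6$. Its intersection with every affine hyperplane has measure zero in that hyperplane.
\item For almost every $\lambda\in\R^6$, the least degree~\eqref{eq:d} satisfies
$$\lim_{\eps\to0}\frac{\ln d(\lambda,\eps)}{\ln(1/\eps)}=\frac12 .$$
\end{enumerate}
\end{teo}

Thus the restriction $u_6(0)=0$ of~\cite{MP} can be removed at the price of a quadrature, but the equal cost of the two turns is essential, whichever initial momentum is fixed. We have not determined the precise order of the factor $\eps^{o(1)}$, nor treated other distributions on $\SE$.

\end{document}
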